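# The Price of k-wise Independent Data in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm decides how often to pull an arm by looking at its rewards, so the log it leaves behind is not an i.i.d. sample. Sample means, variances and standard errors computed from the log are in general biased. Known remedies either change the estimator or make the bias small. We ask how much regret it costs to remove the bias exactly, for all estimators of a given order at once. Call an algorithm *$k$-faithful* if $k$ rewards drawn at random from the log of any arm are exactly i.i.d. from that arm's distribution. Equivalently, every U-statistic of order at most $k$ is unbiased. We prove that the minimax regret of $k$-faithful algorithms with $K$ arms and horizon $T$ is $\sqrt{kKT}$, up to logarithmic factors, for every $1\le k\le T/K$. With a further factor polynomial in $K$, the draws from different arms are also independent, and so are distributed exactly as the data of a balanced randomized trial.

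## 1 Introduction

We consider experiments that are run by a multi-armed bandit algorithm and analyzed later with standard formulas. The analyst may know neither the algorithm nor the order in which the rewards arrived. Many of these formulas are U-statistics (Halmos, 1946; Hoeffding, 1948). The sample mean has order one, and the sample variance has order two. The usual pass@$k$ estimator for generative models (Chen et al., 2021) has order $k$, which may be in the hundreds. They are all unbiased when the sample size is fixed, and adaptive sampling destroys this property. Nie et al. (2018) show that a broad class of bandit algorithms biases the sample mean downward. Shin et al. (2019, 2020) determine the sign of the bias for means and other monotone functionals, a class that excludes the variance.

One response is to change the estimator, using knowledge of how the data were collected (Bowden and Trippa, 2017; Deshpande et al., 2018; Hadad et al., 2021). Another is to change the algorithm so that no correction is needed. The closest work of the second kind is by Neel and Roth (2018). Through differential privacy, they obtain regret $O(\sqrt{KT\log T})$ and sample means with bias $\widetilde O(1/\sqrt{KT})$, as well as corrected $p$-values for general statistics. Algorithms that are stable in the sense of Lai and Wei (1982) give asymptotically normal sample means, with explicit rates in Halder et al. (2026). Stability is incompatible with minimax regret (Chen and Lu, 2026), and it leaves a bias whose leading term is computed by Wang et al. (2026).

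These guarantees for uncorrected estimators are all approximate. Can an algorithm learn and still leave the standard estimators exactly unbiased? To our knowledge, it was open whether any sublinear regret is possible even when we ask only for the mean and the variance.

In this paper we answer the question for every order $k$. **1)** We reduce faithfulness to conditions on inverse factorial moments of the pull counts (Sect. 2). **2)** We introduce LedgerElim, a $k$-faithful algorithm with regret $O(\sqrt{kKT}\log^4T)$ (Sect. 3 and 4). **3)** We show that every $k$-faithful algorithm has regret $\Omega(\sqrt{kKT})$. **4)** We obtain independence across arms as well, with the same dependence on $k$ and $T$.

## 2 Faithful Logs

There are $K\ge2$ arms with distributions $\nu_i$ on $[0,1]$ and means $\mu_i$. The order $k\ge1$ and the horizon $T\ge Kk$ are known. The $s$-th pull of arm $i$ returns $X_{i,s}\sim\nu_i$, independently of all other rewards. Algorithms may be randomized. Let $N_i$ be the final number of pulls of arm $i$ and let $\Delta_i=\max_l\mu_l-\mu_i$. The regret is $R_T=\sum_i\Delta_i\,\mathbb E N_i$.

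An *allocation* is a vector of $K$ integers, each at least $k$, that sum to $T$. We require $N=(N_1,\dots,N_K)$ to be an allocation, since statistics of order $k$ are otherwise undefined. After the experiment, independently for each arm $i$, draw $k$ of its $N_i$ rewards uniformly without replacement. Call them $X^*_{i,1},\dots,X^*_{i,k}$.

**Definition 1.** An algorithm is *$k$-faithful* if, on every instance and for every arm $i$, the vector $(X^*_{i,1},\dots,X^*_{i,k})$ has law $\nu_i^{\otimes k}$. It is *jointly $k$-faithful* if these $K$ vectors are also independent.

A U-statistic computed from the whole log is the conditional expectation, given the log, of its kernel evaluated at these draws. Hence $k$-faithfulness is equivalent to unbiasedness of all one-sample U-statistics of order at most $k$ with bounded kernels. Joint faithfulness adds the multi-sample ones, such as the Mann–Whitney statistic and the unbiased estimator of the squared maximum mean discrepancy.

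Standard errors are covered too. Let $\widehat\mu_i$ and $\widehat\sigma_i^2$ be the sample mean and the sample variance with denominator $N_i-1$. Then $\widehat\mu_i^2-\widehat\sigma_i^2/N_i$ is the U-statistic with kernel $xy$. So 2-faithfulness gives

$$\mathbb E\big[\widehat\sigma_i^2/N_i\big]=\operatorname{Var}(\widehat\mu_i).\tag{1}$$

Under joint faithfulness the sample means are also uncorrelated.

Our algorithm turns each reward into a *coin* $Y_{i,s}\sim\mathrm{Bernoulli}(X_{i,s})$ and looks only at the coins. On Bernoulli arms, every algorithm is of this form. Write $(n)_r=n(n-1)\cdots(n-r+1)$. For $r\in\{0,\dots,k\}^K$, define

$$f_r(N)=\prod_{i=1}^K\frac1{(N_i)_{r_i}},\qquad F_r(\mu)=\mathbb E_\mu f_r(N),\qquad \partial^r=\prod_i\Big(\frac{\partial}{\partial\mu_i}\Big)^{r_i}.$$

Each $F_r$ is a polynomial in $\mu$. Let $\mathcal R_d$ be the set of such vectors $r$ with between $1$ and $d$ nonzero entries.

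**Lemma 1.** *For an algorithm that looks only at the coins, the coins $Y^*_{i,t}$ attached to the draws satisfy*

$$\mathbb E\prod_{i}\prod_{t\le r_i}(Y^*_{i,t}-\mu_i)=\prod_i\big(\mu_i(1-\mu_i)\big)^{r_i}\;\partial^rF_r(\mu).\tag{2}$$

*If $\partial^rF_r\equiv0$ for all $r\in\mathcal R_1$, the algorithm is $k$-faithful. If this holds for all $r\in\mathcal R_K$, it is jointly $k$-faithful.*

At order one, (2) expresses the bias through the derivative of $\mathbb E[1/N_i]$. Identities of that kind are classical in sequential analysis (see, e.g., Coad and Woodroofe, 1998).

## 3 The LedgerElim Algorithm

**Why more exploration is not enough.** By (2), $\mathbb E[1/N_i]$ must be the same whether arm $i$ is good or bad. A bad arm is pulled rarely, so a good arm must occasionally be pulled even more rarely. For $k\ge2$ this randomness cannot be added to a deterministic plan. Indeed, $1/(n)_2$ is a strictly convex function of $1/n$, so only a constant count has the same two moments as a constant count.

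We therefore keep a reserve of randomness at every level of an elimination algorithm (Even-Dar et al., 2006). We perturb the reserve to offset the effect of that level's decisions on the moments.

To obtain $\sqrt k$ in the regret, part of the offset will have to sit at counts smaller than the number of pulls used to make the decision. We handle this by making every decision probability a polynomial of low degree in the means. Such a probability can be estimated without bias from far fewer pulls than the decision itself needs.

**Parameters.** Set $d=1$ for faithfulness and $d=K$ for joint faithfulness. Let $L$ be the smallest odd integer that is at least $4d\log_2T$, and let

$$\theta=16L,\qquad m_0=\big\lceil2^{14}dL^2\sqrt{kT/K}\big\rceil,\qquad m_j=m_0\theta^j,\qquad\varepsilon_j=\theta^{-j}.$$

Fix a balanced allocation $N^{\rm bal}$, with all entries at least $\lfloor T/K\rfloor$. If $Km_1>T$, the algorithm simply plays $N^{\rm bal}$. Otherwise, let $J$ be the largest $j$ with $Km_j\le T$. For $1\le j\le J$, set

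$$D_j=128L\theta^j,\quad\kappa_j=\min(k,D_j),\quad a_j=4kD_j^2,\quad A_j=8L^2a_j,\quad q_j=\frac{256d^2A_j}{m_j}.$$

Since $q_j=2^{27}d^2kL^4\theta^j/m_0$, the choice of $m_0$ gives

$$q_j\le\frac{Km_j}{2T},\qquad\sum_{j\le J}q_j\le1,\qquad 256A_j\le m_j.\tag{3}$$

We write $s_j=1-q_1-\dots-q_j$, with $s_0=1$. For a signed measure $\sigma$, we write $\sigma(f)$ for the integral of $f$.

**Reports.** The level-$j$ *report* $\omega_{i,j}$ is a randomized estimate of $\mu_i$, computed as follows.

1. Take $2L/\varepsilon_j^2$ fresh coins of arm $i$. Write their average as $(1+\cos\vartheta)/2$ with $\vartheta\in[0,\pi]$.
2. With $M=101/\varepsilon_j$, draw $L$ independent angles $\phi\in[-\pi,\pi]$ from the Fejér density $\sin^2(M\phi/2)/(2\pi M\sin^2(\phi/2))$.
3. Round each value $(1+\cos(\vartheta+\phi))/2$ to the nearest multiple of $\varepsilon_j/2$, and return the median.

The Fejér noise imitates the output law of quantum amplitude estimation (Brassard et al., 2002). The reports of levels $1,\dots,j$ use at most $4L\theta^{2j}\le a_j$ pulls of the arm. In the analysis we regard all the $\omega_{i,j}$ as defined, whether or not they are observed. They are mutually independent.

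**Elimination.** Let $S_1=[K]$. For $j<J$, let

$$S_{j+1}=\Big\{i\in S_j:\ \omega_{i,j}\ge\max_{l\in S_j}\omega_{l,j}-2\varepsilon_j\Big\}.$$

Let $S_{J+1}$ contain only the arm of $S_J$ with the largest level-$J$ report, with ties broken by index. Let $\tau$ be the first $j$ with $|S_{j+1}|=1$. The arms of $S_j\setminus S_{j+1}$ are *dropped at level $j$*. The allocation $N^{\rm fin}$ gives $m_j$ pulls to each arm dropped at level $j$, and gives the remainder, which is at least $m_\tau$, to the survivor.

**Lotteries.** A *level-$j$ lottery* is a nonnegative measure $P_j$ of total mass $q_j$, determined by $S_1,\dots,S_{j+1}$. It is supported on allocations that give $m_l$ to each arm dropped at a level $l<j$, and at least $a_j$ to each arm of $S_j$.

**Probes.** A *probe* $e$ consists of a level $j$, two allocations $N^e$ and $\bar N^e$, a nonempty set $I_e$ of arms, and a real function $\beta_e$ of the reports. We require three properties.

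- **(P1)** For $i\in I_e$, we have $2D_j\le N^e_i\le\bar N^e_i$.
- **(P2)** The function $\beta_e$ depends only on reports of levels at most $j$, and it vanishes if $\tau<j$. For $i\notin I_e$, it uses only the reports $\omega_{i,l}$ with $a_l\le\min(N_i^e,\bar N_i^e)$.
- **(P3)** $|\beta_e|\le\prod_{i\in I_e}3^{-L}\exp(-2D_j^2/N_i^e)$.

To run a probe, we generate the required reports of the arms outside $I_e$, and we pull each $i\in I_e$ exactly $N_i^e$ times. From these data we form an estimate $\widehat\beta_e$ with $\mathbb E\widehat\beta_e=\mathbb E\beta_e$ (App. B, Step 1). The lotteries and the list $\mathcal E$ of probes are supplied by Lemma 5 below.

> **LedgerElim**
>
> 1. With probability $1/T$ (**probing**):
>    - Draw $e\in\mathcal E$ uniformly and run it.
>    - Set $N=N^e$ with probability $\frac12+(T-1)|\mathcal E|\widehat\beta_e$, and $N=\bar N^e$ otherwise.
> 2. Otherwise (**elimination**):
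>    - Draw an exit level $G$, with $\mathbb P(G=j)=q_j$ for $j\le J$ and $\mathbb P(G=\infty)=s_J$.
>    - For $j=1,\dots,\min(G,\tau)$, generate the level-$j$ reports of the arms in $S_j$ and compute $S_{j+1}$.
>    - If $G\le\tau$, draw $N$ from $P_G/q_G$. Otherwise set $N=N^{\rm fin}$.
> 3. Pull each arm $i$ until it has $N_i$ pulls.

## 4 Theoretical Guarantees

We first show that reports have accuracy $\varepsilon_j$ although their law has degree only $\widetilde O(1/\varepsilon_j)$. All lemmas are proved in App. A.

**Lemma 2.** *We have $\mathbb P(|\omega_{i,j}-\mu_i|>\varepsilon_j)\le3\cdot2^{-L}$. The probability of each value of $(\omega_{i,1},\dots,\omega_{i,j})$ is a polynomial in $\mu_i$ of degree at most $D_j$.*

The next lemma bounds the cost of estimating such a polynomial from few coins.

**Lemma 3.** *Let $u\ge2D\ge2$ be integers. There is a linear map $\varphi\mapsto\widehat\varphi$, from polynomials of degree at most $D$ to functions on $\{0,\dots,u\}$, such that for all $p\in[0,1]$,*

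$$\mathbb E\,\widehat\varphi(\mathrm{Bin}(u,p))=\varphi(p),\qquad\max|\widehat\varphi|\le\sqrt{u+1}\;e^{2D^2/u}\max_{[0,1]}|\varphi|.$$

We then express the inverse moments of a large count through those of a few smaller counts. The weights on the smallest counts decay just fast enough to cancel the factor $e^{2D^2/u}$.

**Lemma 4.** *For each level $j$, there are a set $\mathcal U_j$ of $\kappa_j$ integers in $[\max(k,2D_j),2a_j]$ (the short nodes) and a set $\mathcal V_j$ of $L$ integers in $[8a_j,2A_j]$ (the long nodes). The nodes sum to at most $4A_j$. For each node $w$ there is a function $\ell_w$, with $\ell_w(w')=\mathbb 1\{w=w'\}$ on the nodes, such that*

$$\frac1{(n)_t}=\sum_w\frac{\ell_w(n)}{(w)_t}\qquad\text{for all }n\ge k\text{ and }1\le t\le\kappa_j.\tag{4}$$

*For $n\ge2A_j$,*

$$|\ell_w(n)|\le\frac{4w}{n}\times\begin{cases}1&\text{if }w\in\mathcal V_j,\\3^{-L}e^{-2D_j^2/w}&\text{if }w\in\mathcal U_j.\end{cases}$$

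Lotteries will use the long nodes, and probes will supply the short ones. The effect of the level-$j$ probes is the signed measure

$$\Gamma_j=\sum_{e\text{ of level }j}\beta_e\,(\delta_{N^e}-\delta_{\bar N^e}).$$

The central lemma provides a ledger $\Lambda_j$, which records how much of each moment remains to be delivered when level $j$ begins.

**Lemma 5.** *For $d\in\{1,K\}$, there are lotteries $P_j$, a nonempty list $\mathcal E$ of at most $T^{3d}$ probes, and numbers $\Lambda_j(r)$ for $r\in\mathcal R_d$ and $j\le\tau+1$, with the following properties. The number $\Lambda_j(r)$ is determined by $S_1,\dots,S_j$, and $\Lambda_{\tau+1}(r)=s_\tau f_r(N^{\rm fin})$. For every value of the reports,*

$$\Lambda_j(r)=P_j(f_r)+\Gamma_j(f_r)+\Lambda_{j+1}(r)\qquad\text{whenever }j\le\tau\text{ and }\max_ir_i\le\kappa_j.\tag{5}$$

**Theorem 1.** *There is a numerical constant $C$ such that the following holds for all $K\ge2$, $k\ge1$ and $T\ge Kk$. With $d=1$, LedgerElim is $k$-faithful, and on every instance*

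$$R_T\le C\sqrt{kKT}\,\log^4T.$$

*With $d=K$, it is jointly $k$-faithful, and on every instance $R_T\le CK^4\sqrt{kKT}\log^4T$.*

**Theorem 2.** *Every $k$-faithful algorithm has $R_T\ge\sqrt{k(K-1)T/8}$ on some Bernoulli instance.*

**Remark 1 (dependence on $k$).** The lower bound uses only that each arm has $k$ rewards and an unbiased sample mean. Theorem 1 shows that all the other constraints together cost at most a polylogarithmic factor. The regret stays sublinear for $k=o(T/(K\log^8T))$.

**Remark 2 (dependence on $K$).** For faithfulness, the bounds match in $k$, $K$ and $T$ up to $\log^4T$. For joint faithfulness, they match in $k$ and $T$ up to the same factor, and leave a gap of $K^4$.

**Remark 3 (variance).** The rare short runs do not make the sample means erratic. For $d=1$ and $Km_1\le T$, the proof gives $\mathbb E[1/N_i]\le1/m_0+1/T$. Since $\widehat\sigma_i^2\le1/2$, identity (1) gives $\operatorname{Var}(\widehat\mu_i)\le\sqrt{K/(kT)}$ for every arm when $k\ge2$.

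**Remark 4 (scope).** Like ordinary unbiasedness, faithfulness averages over the whole experiment, including the algorithm's randomness. It is not a statement conditional on $N$. An analyst who has time stamps could instead keep an initial block of forced pulls and discard the rest. Our guarantee applies to the usual formulas on the whole log.

## 5 Conclusions

We showed that a bandit algorithm can leave a log that is exactly $k$-wise independent, and that the price in minimax regret is a factor $\sqrt k$, up to logarithms.

Three questions remain. **1)** We do not know whether the logarithmic factors are needed, nor the extra powers of $K$ in the joint case. **2)** Our constants are large and the lotteries come from a fixed-point theorem, so we make no claim of practical or computational efficiency. **3)** The construction uses the horizon, and faithfulness at all times simultaneously may cost more.

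## A Technical Lemmas

**Proof of Lemma 1.** Both sides of (2) are polynomials in $\mu$, so we may assume $\mu\in(0,1)^K$. Let $\mu_i'=\mu_i+\xi_i\mu_i(1-\mu_i)$. The likelihood ratio of one coin of arm $i$ is $1+\xi_i(Y-\mu_i)$. The event $\{N=n\}$ is determined by the algorithm's internal randomness and the first $n_i$ coins of each arm $i$. Therefore

$$\mathbb P_{\mu'}(N=n)=\mathbb E_\mu\Big[\mathbb 1\{N=n\}\prod_i\prod_{s\le n_i}\big(1+\xi_i(Y_{i,s}-\mu_i)\big)\Big].$$

Differentiate $r_i$ times in each $\xi_i$ at $\xi=0$. The factor of arm $i$ becomes the sum of $\prod_t(Y_{i,s_t}-\mu_i)$ over the $(n_i)_{r_i}$ ordered tuples of distinct indices. Multiplying by $f_r(n)$ and summing over $n$ gives (2).

The draws within each arm are exchangeable. So the hypothesis makes every centered product of distinct drawn coins have mean zero, within one arm for $\mathcal R_1$ and across all arms for $\mathcal R_K$. These moments determine the law of a binary vector. Hence the coins concerned are independent, with laws $\mathrm{Bernoulli}(\mu_i)$.

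Now condition on all the coins, the internal randomness and the drawn indices. The drawn rewards are then independent, and each follows the conditional law of a reward given its own coin. Averaging over the drawn coins gives the required product law. ∎

**Proof of Lemma 2.** Drop the index $j$, and let $y$ be the average of the coins. By Hoeffding's inequality, $|y-\mu_i|\le\varepsilon/2$ except with probability $2e^{-L}$.

The Fejér density $\mathcal F$ satisfies $\mathcal F(\phi)\le\pi/(2M\phi^2)$. Hence $\mathbb P(|\phi|>\varepsilon/2)\le2\pi/(M\varepsilon)\le1/16$. When $|\phi|\le\varepsilon/2$, the rounded value is within $\varepsilon/4+\varepsilon/4$ of $y$. The median is therefore within $\varepsilon/2$ of $y$, except with probability $2^L16^{-L/2}=2^{-L}$. This proves the first claim.

The density $\mathcal F$ is an even trigonometric polynomial of degree less than $M$. For any bounded function $g$,

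$$\mathbb E\,g(\cos(\vartheta+\phi))=\int_{-\pi}^{\pi}\mathcal F(\psi-\vartheta)\,g(\cos\psi)\,d\psi$$

is an even trigonometric polynomial in $\vartheta$ of degree less than $M$. It is thus a polynomial of degree less than $M$ in $y$. Given $y$, the $L$ rounded values are independent, so the law of their median has degree at most $LM$ in $y$. Since $\mathbb E y^t$ has degree at most $t$ in $\mu_i$, the law of the report has degree at most $LM$ in $\mu_i$. Reports of different levels are independent, and $\sum_{l\le j}101L\theta^l\le D_j$. ∎

**Proof of Lemma 3.** Let $p$ be uniform on $[0,1]$ and, given $p$, let $B\sim\mathrm{Bin}(u,p)$. Then $B$ is uniform on $\{0,\dots,u\}$. Consider the operator

$$(\mathcal M\varphi)(p)=\mathbb E\big[\mathbb E[\varphi(p)\mid B]\;\big|\;p\big],$$

which is self-adjoint on $L^2[0,1]$. It is the Bernstein–Durrmeyer operator, and we recompute its spectrum (Derriennic, 1981). We have

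$$\mathbb E[p^t\mid B]=\frac{(B+1)\cdots(B+t)}{(u+2)\cdots(u+t+1)}.$$

So $\mathcal M$ maps $p^t$ to a polynomial of degree $t$ with leading coefficient $\prod_{s=0}^{t-1}\frac{u-s}{u+s+2}$. These coefficients, for $t\le D$, are the eigenvalues of $\mathcal M$ on polynomials of degree at most $D$. Their inverses are at most

$$\prod_{s=0}^{D-1}\Big(1+\frac{2s+2}{u-s}\Big)\le\exp\Big(\frac{2D(D+1)}u\Big)\le e^{4D^2/u}.$$

Set $\widehat\varphi(B)=\mathbb E[(\mathcal M^{-1}\varphi)(p)\mid B]$. Then $\mathbb E[\widehat\varphi(B)\mid p]=\varphi(p)$, and

$$\frac1{u+1}\sum_{b=0}^u\widehat\varphi(b)^2=\langle\varphi,\mathcal M^{-1}\varphi\rangle\le e^{4D^2/u}\max_{[0,1]}\varphi^2.\qquad∎$$

**Proof of Lemma 4.** We use Lagrange interpolation in $1/n$ at integers close to $b/l^2$, a choice of nodes used by Zhandry (2012). We combine two such groups.

*One group.* Let $b\ge h^3$ for an integer $h\ge1$. Define $w_h=\lceil b/h^2\rceil$, and $w_l=\lceil(l+1)^2w_{l+1}/l^2\rceil$ for $l<h$. Then $l^2w_l$ is nonincreasing in $l$, and $b\le l^2w_l\le b+h^3\le2b$. Monotonicity gives $w_l/|w_l-w_t|\le t^2/|t^2-l^2|$ for $t\ne l$. Hence

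$$\prod_{t\ne l}\frac{w_l}{|w_l-w_t|}\le\frac{2(h!)^2}{(h-l)!\,(h+l)!}=2\prod_{t=1}^l\Big(1-\frac l{h+t}\Big)\le2e^{-l^2/(2h)}\le2e^{-b/(2hw_l)}.\tag{6}$$

*The nodes.* Drop the index $j$. Let $\mathcal U$ be the group with $(h,b)=(\kappa,a)$, and let $\mathcal V$ be the group with $(h,b)=(L,A)$. In both cases $b\ge h^3$. Short nodes are at least $4kD^2/\kappa^2\ge4\max(k,D)$. Long nodes are at least $A/L^2=8a$. All nodes sum to at most $(2a+2A)\pi^2/6\le4A$.

*Interpolation.* Let $\psi(x)=\prod_{s=0}^{\kappa-1}(1-sx)$, which is positive and nonincreasing on $[0,1/k]$. For $1\le t\le\kappa$ we can write $1/(n)_t=Q(1/n)/\psi(1/n)$, where $Q$ is a polynomial of degree at most $\kappa$ with $Q(0)=0$. Interpolating $Q$ at $0$ and at the reciprocals of the $\kappa+L$ nodes gives (4), with

$$\ell_w(n)=\frac{\psi(1/w)}{\psi(1/n)}\cdot\frac wn\prod_{w'\ne w}\frac{1/n-1/w'}{1/w-1/w'}.$$

If $n\ge2A$, then $n$ is at least every node, and so

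$$|\ell_w(n)|\le\frac wn\prod_{w'\ne w}\frac w{|w-w'|}.$$

If $w$ is long, its own group contributes at most $2$ to the product, by (6). The short nodes contribute at most $\prod_{t\ge1}(1-1/(4t^2))^{-1}=\pi/2\le2$.

If $w$ is short, its own group contributes at most $2e^{-a/(2\kappa w)}\le2e^{-2D^2/w}$. Each of the $L$ long nodes is at least $4w$ and contributes at most $1/3$. ∎

**Proof of Lemma 5.** Let $\lambda_j=16d/m_j$, and give each level-$j$ node the weight

$$g_j(w)=\lambda_jw\times\begin{cases}1&\text{if }w\in\mathcal V_j,\\3^{-L}e^{-2D_j^2/w}&\text{if }w\in\mathcal U_j.\end{cases}$$

Let $\gamma_j=4\lambda_jA_j=q_j/(4d)\le1/(4d)$. Lemma 4 gives $\sum_wg_j(w)\le\gamma_j$. It also gives $\lambda_jw\le1$, so $g_j(u)\le3^{-L}e^{-2D_j^2/u}$ for short nodes $u$.

We have $m_j\ge2A_j$. For $j<J$, every long node of level $j+1$ is at least $8\theta^2a_j\ge2A_j$. Lemma 4 states that $|\ell_w(n)|\le4g_j(w)/(\lambda_jn)$ in this range. So for every level-$j$ node $w$,

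$$|\ell_w(n)|\le\frac{g_j(w)}{4d}\qquad\text{for }n\ge m_j,\tag{7}$$

$$\sum_{v\in\mathcal V_{j+1}}g_{j+1}(v)\,|\ell_w(v)|\le\frac{4L}{\theta}\,g_j(w)=\frac{g_j(w)}4\qquad\text{for }j<J.\tag{8}$$

In both cases below we define the ledger first. We then fix a level $j\le\tau$ and the sets $S_1,\dots,S_{j+1}$, and write $S=S_j$, $g=g_j$ and $\gamma=\gamma_j$. Note that $|S|\ge2$. We choose a perturbation $z$ that depends only on these sets. There are finitely many such histories, and we fix one choice for each.

***Case $d=1$.***

*Ledger.* For each arm $i$, define a measure on counts by

$$\Lambda_{j,i}=\begin{cases}\sum_{v\in\mathcal V_j}g_j(v)\,\delta_v&\text{if }j\le\tau\text{ and }i\in S_j,\\ s_{j-1}\,\delta_{N_i^{\rm fin}}&\text{otherwise.}\end{cases}$$

It is determined by $S_1,\dots,S_j$. If $r_i$ is the nonzero entry of $r$, let $\Lambda_j(r)$ be the integral of $1/(n)_{r_i}$ against $\Lambda_{j,i}$.

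*Lottery.* Let $z=(z_{i,w})$, indexed by arms $i\in S$ and level-$j$ nodes $w$, range over the box $|z_{i,w}|\le g(w)$. The distribution $P_j/q_j$ first picks a uniformly random *sink* in $S$. Every other arm $i\in S$ independently receives the count $v\in\mathcal V_j$ with probability

$$\frac{g(v)+z_{i,v}}{q_j(1-1/|S|)},$$

and otherwise receives $m_j$. These probabilities sum to at most $4\gamma/q_j=1$. Arms dropped earlier receive their fixed counts. The sink receives the remainder, which is at least $T-(K-1)m_j\ge m_j$. Thus $P_j$ gives mass $g(v)+z_{i,v}$ to the event $N_i=v$.

*Probes.* There is one probe for each level $j$, ordered pair $i\ne i'$, and short node $u\in\mathcal U_j$. This makes at most $JK^2k\le T^3$ probes. We set $\bar N^e=N^{\rm bal}$ and $I_e=\{i\}$. We obtain $N^e$ from $N^{\rm bal}$ by cutting arm $i$ to $u$ pulls and giving the difference to $i'$.

Set $\beta_e=z_{i,u}$ if $j\le\tau$, $i\in S_j$, and $i'$ follows $i$ in the cyclic order of $S_j$. Otherwise set $\beta_e=0$. The entries of $N^{\rm bal}$ are at least $m_J$, so (P1)–(P3) hold.

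*Balance.* For an arm $i\notin S$, the marginal of $\Gamma_j$ is zero, and (5) reduces to $s_{j-1}=q_j+s_j$.

For $i\in S$, add $\Lambda_{j+1,i}-\Lambda_{j,i}$ to the $i$-th marginal of $P_j+\Gamma_j$. The result has the form

$$\sum_wz_{i,w}\,\delta_w+\sigma_i^z,$$

where $\sigma_i^z$ depends continuously on $z$ and has at most two parts.

- The first part is supported on counts of at least $m_j$. The lottery contributes total variation at most $q_j$, the ledger at most $s_j$, and the probes of $i$ and of its predecessor at most $3\gamma$. The sum is at most $2$.
- The second part is $\sum_{v\in\mathcal V_{j+1}}g_{j+1}(v)\delta_v$. It is present only if $j<\tau$ and $i\in S_{j+1}$.

By (7) and (8), $|\sigma_i^z(\ell_w)|\le g(w)/2+g(w)/4$. So the continuous map $z\mapsto(-\sigma_i^z(\ell_w))_{i,w}$ sends the box into itself. By Brouwer's theorem it has a fixed point. At that point, for $h(n)=1/(n)_t$ with $1\le t\le\kappa_j$, identity (4) gives

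$$\sum_wz_{i,w}h(w)+\sigma_i^z(h)=\sum_w\big(z_{i,w}+\sigma_i^z(\ell_w)\big)h(w)=0.$$

This is (5).

***Case $d=K$.***

*Patterns.* A level-$j$ *pattern* $\alpha$ is a proper subset $U\subsetneq S_j$ together with a level-$j$ node $w_i$ for each $i\in U$. Its weight is $g_j(\alpha)=\prod_{i\in U}g_j(w_i)$. It is *long* if $U\ne\emptyset$ and all its nodes are long.

The allocation $N^\alpha$ gives earlier dropped arms their fixed counts and gives $w_i$ to each $i\in U$. It splits the remainder among $S_j\setminus U$ as evenly as possible, by a fixed rule, so each of those arms gets at least $m_j$. The empty pattern is written $\emptyset$ and has weight $1$. The nonempty patterns have total weight at most $(1+\gamma_j)^K-1\le2K\gamma_j=q_j/2$.

*Ledger.* Let $\Lambda_j(r)$ be the integral of $f_r$ against the measure

$$\Lambda_j=s_{j-1}\,\delta_{N^\emptyset}+\sum_{\alpha\text{ long}}g_j(\alpha)\,(\delta_{N^\alpha}-\delta_{N^\emptyset})\quad(j\le\tau),\qquad\Lambda_{\tau+1}=s_\tau\,\delta_{N^{\rm fin}}.$$

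Since $s_{j-1}\ge q_j$, the coefficient of $\delta_{N^\emptyset}$ lies in $[0,1]$.

*Lottery.* Let $z=(z_\alpha)_{\alpha\ne\emptyset}$ range over the box $|z_\alpha|\le g(\alpha)$, and set

$$P_j=q_j\,\delta_{N^\emptyset}+\sum_{\alpha\text{ long}}\big(g(\alpha)+z_\alpha\big)(\delta_{N^\alpha}-\delta_{N^\emptyset}).$$

This measure is nonnegative and has mass $q_j$.

*Probes.* There is one probe for each level $j$, each possible sequence $S_1,\dots,S_j$ with $|S_j|\ge2$, and each pattern $\alpha$ that contains a short node. At a given level, each arm is described by its dropping level, by its node, or by having neither. That makes at most $T$ options per arm, so there are at most $JT^K\le T^{3K}$ probes.

We set $N^e=N^\alpha$ and $\bar N^e=N^\emptyset$, and let $I_e$ be the set of arms at short nodes. Set $\beta_e=z_\alpha$ if the first $j$ active sets are the specified ones, and $\beta_e=0$ otherwise. To evaluate $\beta_e$, we need the reports of an arm specified as dropped at level $l<j$ only up to level $l$. That arm has $m_l\ge a_l$ pulls in both allocations. All other arms outside $I_e$ have at least $a_j$ pulls. Hence (P1)–(P3) hold.

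*Fixed point.* The imbalance is the signed measure

$$\Xi^z=P_j+\Gamma_j+\Lambda_{j+1}-\Lambda_j=\sum_{\alpha\ne\emptyset}z_\alpha\delta_{N^\alpha}-\Big(s_j+\sum_{\alpha\ne\emptyset}z_\alpha\Big)\delta_{N^\emptyset}+\Lambda_{j+1}.$$

The coefficient in parentheses has absolute value at most $s_j+q_j/2\le1$. For a nonempty pattern $\alpha=(U,(w_i))$, let $\ell_\alpha(N)=\prod_{i\in U}\ell_{w_i}(N_i)$. Then $\ell_\alpha(N^\alpha)=1$, so

$$|z_\alpha-\Xi^z(\ell_\alpha)|\le\sum_{\alpha'\ne\alpha}g(\alpha')\,|\ell_\alpha(N^{\alpha'})|+\Lambda_{j+1}(|\ell_\alpha|),$$

where the sum includes $\alpha'=\emptyset$.

We bound the sum arm by arm. An arm $i\in U$ contributes $g(w_i)$ if $\alpha'$ puts it at $w_i$, and zero if $\alpha'$ puts it at another node. By (7), it contributes at most $g(w_i)/(4K)$ if it is at no node. An arm of $S\setminus U$ contributes at most $1+\gamma\le1+1/(4K)$ over all its options. Removing the term $\alpha'=\alpha$, we find that the sum is at most $(e^{1/4}-1)g(\alpha)$.

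We expand $\Lambda_{j+1}(|\ell_\alpha|)$ in the same way. By (7) and (8), an arm $i\in U$ contributes at most $(\frac1{4K}+\frac14)g(w_i)\le\frac38g(w_i)$. Every other arm contributes at most $1+1/(4K)$. Since $U\ne\emptyset$, this term is at most $\frac38e^{1/4}g(\alpha)$. When $j=\tau$, the same bound follows from (7) alone.

The two bounds sum to less than $g(\alpha)$. So the map $z\mapsto(z_\alpha-\Xi^z(\ell_\alpha))_\alpha$ sends the box into itself and has a fixed point. At that point, $\Xi^z(\ell_\alpha)=0$ for every nonempty pattern $\alpha$.

*Balance.* Let $\mathcal H$ be the span of the functions $1/(n)_t$ for $1\le t\le\kappa_j$. By partial fractions, $\mathcal H$ is also the span of $1/(n-t)$ for $0\le t<\kappa_j$.

The counts of the arms outside $S$ are constant on the support of $\Xi^z$. So (5) follows if $\Xi^z$ annihilates $\prod_{i\in U}h_i(N_i)$ for all $U\subseteq S$ and all $h_i\in\mathcal H$. There are three cases.

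- If $U=\emptyset$, this holds because $\Xi^z$ has total mass zero.
- If $\emptyset\ne U\subsetneq S$, identity (4) writes the product as a linear combination of the functions $\ell_\alpha$.
- If $U=S$, we may take $h_i(n)=1/(n-t_i)$. The sum $B=\sum_{i\in S}(N_i-t_i)$ is a positive constant on the support. There we have
$$\prod_{i\in S}\frac1{N_i-t_i}=\frac1B\sum_{i\in S}\ \prod_{l\in S\setminus\{i\}}\frac1{N_l-t_l},$$
which reduces the claim to the previous case. ∎

## B Proof of Theorem 1

**Sketch of the proof.** The probes add the signed measures $\Gamma_j$ to the law of $N$, in expectation. The ledger then writes each $F_r$ as a constant plus one term per level. A level either balances the moment exactly or has degree too small to affect $\partial^rF_r$. For the regret, exits become more likely at the same rate as the gaps of the active arms shrink.

If $Km_1>T$, the algorithm is not adaptive. It is then jointly faithful, and its regret is at most $T<Km_1$, which is within the bound of Step 4. Assume from now on that $Km_1\le T$.

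**Step 1 (the algorithm is well defined).** Consider a probe $e$ of level $j$. Fix the reports of the arms outside $I_e$, and average $\beta_e$ over the reports of the arms in $I_e$. By Lemma 2, the result is a known polynomial in $(\mu_i)_{i\in I_e}$, of degree at most $D_j$ in each variable. It obeys the bound (P3) on the unit cube.

Apply Lemma 3 in each variable in turn, with $u=N_i^e$, as (P1) allows. Evaluate the resulting function at the numbers of ones among the first $N_i^e$ coins of the arms $i\in I_e$. This defines $\widehat\beta_e$. It satisfies $\mathbb E\widehat\beta_e=\mathbb E\beta_e$. The exponential factors in Lemma 3 and (P3) cancel, so

$$|\widehat\beta_e|\le(\sqrt T\,3^{-L})^{|I_e|}\le\sqrt T\,3^{-L}.$$

Since $3^L\ge T^{6d}$ and $|\mathcal E|\le T^{3d}$, we get $(T-1)|\mathcal E||\widehat\beta_e|\le T^{-3/2}\le1/2$. So the probing step uses a valid probability.

By (P1), (P2), inequality (3) and the support of the lotteries, no arm $i$ has more than $N_i$ pulls at the moment $N$ is chosen. The allocation can therefore always be completed.

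**Step 2 (the moments telescope).** Fix $r\in\mathcal R_d$. Averaging over the two modes gives

$$F_r(\mu)=C_r+\Big(1-\frac1T\Big)\,\mathbb E_\mu\Big[\sum_{j\le\tau}(P_j+\Gamma_j)(f_r)+s_\tau f_r(N^{\rm fin})\Big].$$

Here $C_r=\sum_e\big(f_r(N^e)+f_r(\bar N^e)\big)/(2T|\mathcal E|)$ does not depend on $\mu$. Define

$$W_j=P_j(f_r)+\Gamma_j(f_r)+\Lambda_{j+1}(r)-\Lambda_j(r)\quad\text{if }j\le\tau,\qquad W_j=0\quad\text{otherwise.}$$

Since $\Lambda_{\tau+1}(r)=s_\tau f_r(N^{\rm fin})$, we obtain

$$F_r(\mu)=C_r+\Big(1-\frac1T\Big)\Big(\Lambda_1(r)+\sum_{j=1}^J\mathbb E_\mu W_j\Big),\tag{9}$$

and $\Lambda_1(r)$ is deterministic.

**Step 3 (faithfulness).** If $\max_ir_i\le\kappa_j$, then $W_j=0$ by (5). Otherwise some $i$ has $k\ge r_i>\min(k,D_j)$, so $r_i>D_j$. The variable $W_j$ is a function of the reports of levels at most $j$. By Lemma 2, $\mathbb E_\mu W_j$ has degree at most $D_j<r_i$ in $\mu_i$.

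In both cases $\partial^r\,\mathbb E_\mu W_j\equiv0$. So $\partial^rF_r\equiv0$ by (9), and Lemma 1 gives both faithfulness claims.

For $d=1$ and $f_r=1/N_i$, all the $W_j$ vanish. Then (9) gives $\mathbb E[1/N_i]\le1/T+L\lambda_1=1/T+1/m_0$, as used in Remark 3.

**Step 4 (regret).** Probing has probability $1/T$ and contributes at most $1$ to the regret. By Lemma 2, the event that some report $\omega_{i,j}$ errs by more than $\varepsilon_j$ has probability at most $3KJ\,2^{-L}\le3/T^2$. It contributes at most $2$.

Outside this event, an optimal arm is not dropped at any level below $J$, and every arm of $S_j$ has gap at most $4\varepsilon_{j-1}$. The remaining regret has three parts.

- An arm dropped at level $j$ and given $m_j$ pulls costs at most $4\varepsilon_{j-1}m_j=4m_1$. These arms cost at most $4Km_1$ in total.
- An exit at level $j$ has probability at most $q_j$, and the arms of $S_j$ then cost at most $4\varepsilon_{j-1}T$. By (3), this contributes at most $2Km_1$ per level.
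- Without an exit, the survivor is optimal if $\tau<J$, and has gap at most $2\varepsilon_J$ if $\tau=J$. Since $Km_{J+1}>T$, it costs at most $2T\varepsilon_J\le2Km_1$.

Hence $R_T\le(2J+6)Km_1+3$. Finally, $J\le\log_2T$, $L=O(d\log T)$ and $Km_1=O(dL^3\sqrt{kKT})$. This gives $R_T=O(d^4\sqrt{kKT}\log^4T)$. ∎

## C Proof of Theorem 2

Consider a $k$-faithful algorithm, and let $R$ be its largest regret on Bernoulli instances. By (2) at order one, the polynomial $\mathbb E_\mu[1/N_i]$ does not depend on $\mu_i$.

**Step 1 (a bad arm).** Let $\mu=(1/2,0,\dots,0)$. Some arm $i\ge2$ has $\mathbb E_\mu N_i\le2R/(K-1)$. By Jensen's inequality, $\mathbb E_\mu[1/N_i]\ge(K-1)/(2R)$.

**Step 2 (the same arm made good).** Obtain $\mu'$ from $\mu$ by setting $\mu_i'=1$. All other arms then have gap at least $1/2$, so $\mathbb E_{\mu'}[T-N_i]\le2R$. Since $N_i\ge k$ and $T-N_i\ge k$,

$$\frac1{N_i}=\frac1T+\frac{T-N_i}{TN_i}\le\frac{2(T-N_i)}{Tk}.$$

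Therefore $\mathbb E_{\mu'}[1/N_i]\le4R/(Tk)$.

**Step 3 (comparison).** The two expectations are equal, so $(K-1)/(2R)\le4R/(Tk)$. This is $R^2\ge k(K-1)T/8$. ∎
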